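\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{How Many Broadcasts Does It Take to Learn Trust\\ Over Directed Graphs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often the agents of a directed network must transmit in order to learn, from stochastic observations of trust, which of them are malicious. There are $N$ agents, the legitimate ones are strongly connected, and rounds are synchronous. We count the broadcasts of the busiest legitimate agent in the worst case, while time, listening and message length are free. We show that i) no constant number of broadcasts suffices, even with perfect observations. Every protocol that succeeds with probability $1/2$ needs $\Omega(\log\log N/\log\log\log N)$ broadcasts, even if the graph is known and agents only have to classify their out-neighbors. With perfect observations and two-way links, three suffice. We also show that ii) for observations of known bias $\eps\le 1/4$ and failure probability $\delta\le 1/2$, the optimal number is $\Theta(\eps^{-2}\log(N/\delta))$. The upper bound comes from a deterministic protocol that runs for a factorial number of rounds, but spends only $O(\log N)$ broadcasts per agent once in-neighbors are classified. For perfect observations, a gap between our two bounds remains.
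\end{abstract}

\section{Introduction}

An agent in a directed network can examine the transmissions it receives, but it gets no direct response to those it sends. Physical observations of trust~\cite{yemini} therefore tell it about its in-neighbors only. Whatever it learns about an out-neighbor has to come back through the rest of the network. Akg\"un, Day{\i}, Gil and Nedi\'c~\cite{source} solved this problem by averaging the opinions of trusted in-neighbors, and their protocol has since been used for resilient optimization~\cite{dayi}. For observations of bias $\eps$, their finite-time analysis gives correct opinions with probability $1-\delta$ after
\begin{equation}\label{eq:source}
O\big(\eps^{-2}\log (N/(\eps\delta))\big)+O\big(\ell\,\Delta^{\ell}\big)
\end{equation}
rounds, where $\ell$ is the diameter and $\Delta$ is the largest in-degree. Every agent broadcasts in each of these rounds. Each broadcast costs energy and is heard by the very out-neighbors whose legitimacy is in doubt. \textbf{\emph{We ask how far each term of \eqref{eq:source} can be lowered, by any protocol, when the cost is the number of broadcasts per agent.}}

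The first term is statistical. Mallmann-Trenn, Cavorsi and Gil~\cite{crowd} proved lower bounds of this type for agents that do not share their observations. The second term is the cost of spreading information, which has mostly been studied in other models. Berenbrink, Cooper and Hu~\cite{bch} count transmissions per node for broadcasting in unknown directed radio networks and for gossiping in random ones. Recent work on gossiping in general directed radio networks concerns time~\cite{wu,radio}. Afek and Gafni~\cite{ag} give election and traversal algorithms for one-way links with polynomial total communication. On undirected graphs, Barenboim and Maimon~\cite{bm} let every node learn the whole network in $O(\log N)$ awake rounds by merging trees, which uses links in both directions. The lower bounds in this area charge for listening~\cite{chang}, limit the bandwidth~\cite{ko}, or restrict the running time or the use of identifiers~\cite{fl}. We know of no published superconstant lower bound for agents with identifiers when all of these restrictions are lifted. The obstacle is that synchronous agents can communicate by staying silent.

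Our lower bound grows out of the difficulty singled out in~\cite{source}. Suppose that a strongly connected group has many outgoing links and only one of them leads to a legitimate agent. Its members do not know which one. The group must either wait until it is told, or have its members speak on the chance that they hold the useful link. We arrange such groups so that waiting overloads one agent, and we nest the arrangement so that speaking overloads another. A counting argument shows that silence cannot reveal enough of the useful links to avoid both outcomes.

This paper makes three contributions, all in the synchronous model of Section~\ref{sec:model}: i) We prove that $\Omega(\log\log N/\log\log\log N)$ broadcasts are necessary on some directed graphs even with perfect observations, whereas three suffice with perfect observations and two-way links; ii) We replace the second term of \eqref{eq:source} by $4\lceil\log_2N\rceil+2$ broadcasts whenever the legitimate agents are strongly connected; iii) We show that the resulting total, $O(\eps^{-2}\log(N/\delta))$, is optimal in the worst case for $\eps\le1/4$ and $\delta\le 1/2$. Our protocol serves to locate the limit and is not meant to be fast. It needs $\eps$ and $\delta$ as inputs, and one stage lasts $O(N!)$ rounds. For comparison, the bound \eqref{eq:source} can also be as large as $N^{\Theta(N)}$.

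\section{Problem Formulation}\label{sec:model}

The agents are the vertices of a directed graph $G$ on $V=\{1,\dots,N\}$, where $N\ge2$. We write $j\to i$ if $i$ can hear $j$, and we ignore self-loops. The set $V$ is split into legitimate agents $\LL$, who follow the protocol, and malicious agents $\MM$, who behave arbitrarily. Each agent knows $N$, its own identifier and the round number.

In each round $t=1,2,\dots$, a legitimate agent either stays silent or broadcasts one message of any length. Its out-neighbors receive the message and the sender's identifier at the end of the round. When $i$ receives a message from $j$ in round $t$, it also sees a trust observation $\alpha_{ij}(t)\in[0,1]$. We use the assumptions of~\cite{source}, with bounds on the means in place of exact values.

\begin{assumption}[Connectivity]\label{as:graph}
The subgraph $G_\LL$ induced by $\LL$ is strongly connected, and every malicious agent has a legitimate out-neighbor.
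\end{assumption}

\begin{assumption}[Observations of Bias $\eps$]\label{as:obs}
For every link $j\to i$ with $i\in\LL$, the variables $\alpha_{ij}(1),\alpha_{ij}(2),\dots$ are independent. Their means are at least $1/2+\eps$ if $j\in\LL$ and at most $1/2-\eps$ if $j\in\MM$, where $0<\eps\le1/2$.
\end{assumption}

Observations with $\eps=1/2$ are called \emph{perfect}. Each legitimate agent $i$ keeps an opinion $o_{iq}(t)\in[0,1]$ about each agent $q$.

\begin{definition}[Learning and Budget]
Agent $i$ \emph{learns} $q$ if, for all large $t$, we have $o_{iq}(t)\ge1/2$ when $q\in\LL$ and $o_{iq}(t)<1/2$ when $q\in\MM$. A protocol has \emph{budget} $k$ if no legitimate agent ever makes more than $k$ broadcasts.
\end{definition}

\begin{problem}
Find the least budget $k^*(N,\eps,\delta)$ of a protocol under which, with probability at least $1-\delta$, every legitimate agent learns every agent. The protocol may be randomized and may depend on $N$, $\eps$ and $\delta$. It must work against all malicious behavior whenever Assumptions~\ref{as:graph} and~\ref{as:obs} hold.
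\end{problem}

\section{Learning Protocol}\label{sec:protocol}

The protocol has three stages, each of a length fixed in advance.

\paragraph{Probing.} Every legitimate agent broadcasts in each of the first $m=\lceil \ln(N^2/\delta)/(2\eps^2)\rceil$ rounds. Agent $i$ accepts $j$ if it heard $j$ in all these rounds and $\sum_{t\le m}(\alpha_{ij}(t)-1/2)\ge0$. This is the test of~\cite{yemini,source}. From then on, $i$ listens only to accepted in-neighbors. We describe the other stages for the case where exactly the legitimate in-neighbors are accepted. In all cases, an agent that has made $m+4\lceil\log_2N\rceil+2$ broadcasts stays silent.

\paragraph{Search.} A depth-first search cannot backtrack along a one-way link, so we let the clock do the backtracking. This extends the time-slicing idea of~\cite{fl}. The stage has one round for each nonempty sequence of distinct identifiers. The rounds come in dictionary order, with each sequence preceding its extensions. In round $(v_1,\dots,v_d)$, agent $v_d$ broadcasts if it has not yet done so in this stage and either $d=1$ or it heard $v_{d-1}$ in round $(v_1,\dots,v_{d-1})$. The sequence becomes its \emph{address}.

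The addresses are the root paths of a tree, and we count each agent among its own ancestors and descendants. The \emph{record} of an agent consists of its address and those of its legitimate in-neighbors. The next stage uses the loops of this tree, a notion that goes back to Tarjan~\cite{tarjan}.

\begin{definition}[Loops and Blocks]
The \emph{loop} $\Lambda(v)$ is the set of descendants of $v$ that can reach $v$ in $G_\LL$ through descendants of $v$ only. Agent $v$ is \emph{$s$-light} if $|\Lambda(v)|\le s$ and \emph{$s$-heavy} otherwise. An \emph{$s$-block} is a loop that is maximal under inclusion among the loops of size at most $s$.
\end{definition}

\paragraph{Merging.} An agent is $1$-light exactly when none of its in-neighbors is a proper descendant, which it can read from its record. The $1$-light agents say so in one round. Then there are $\lceil\log_2N\rceil$ phases, for $s=1,2,4,\dots$. Every message contains all records that its sender holds. Phase $s$ has three steps, in which light, heavy and block refer to $s$.
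\begin{enumerate}
\item \emph{Sweep} ($2N$ rounds). The members of each block choose, by a fixed rule, a spanning in-tree and a spanning out-tree of the block with a common root. Each member broadcasts twice. It makes its first broadcast as soon as it has heard the first broadcasts of its in-tree children and the second broadcasts of all its light in-neighbors in other blocks. The root makes its second broadcast in the round after its first. Every other member makes its second broadcast in the round after that of its out-tree parent.
\item \emph{Descent} ($N$ rounds). In the $d$th round, the agents with addresses of length $d$ broadcast.
\item \emph{Announcement} ($N$ rounds). A heavy agent $a$ acts if it holds all records of $\Lambda(a)$, this loop has at most $2s$ members, and $a$ is its only heavy member. It announces the largest loop of size at most $2s$ that contains $a$ and all of whose records it holds. Every other member of that loop forwards the announcement once, upon first hearing it.
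\end{enumerate}
The members of an announced loop take it as their new block, and all other agents keep their status. After the last phase, agent $i$ sets $o_{iq}=1$ if $q$ is in its block and $o_{iq}=0$ otherwise.

\section{Analysis}

We first show that each merging phase doubles the size of the loops that are known to their members. We then construct the networks for the lower bound and limit what silence can reveal in them. The theorems follow in Section~\ref{sec:main}.

\subsection{Learning the Loops}

In this part we assume that $G_\LL$ is strongly connected and that probing made no error. We call a set of agents strongly connected if the subgraph it induces is.

The search rounds that extend a sequence $p$ form an interval. It starts with $p$ and continues with the intervals of the sequences $(p,u)$ in increasing order of $u$. Hence the search stage is the depth-first search of $G_\LL$ that starts at the smallest legitimate identifier and scans out-neighbors in increasing order. It visits all of $\LL$. We use the white-path theorem~\cite[Theorem 22.9]{clrs}: if a path of unvisited vertices leads from $v$ to $u$ when the search first reaches $v$, then $u$ becomes a descendant of $v$.

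\begin{lemma}\label{lem:loops}
The following hold.
\begin{enumerate}
\item[(a)] Loops are strongly connected. Every strongly connected subset of $\LL$ lies in the loop of its first visited member.
\item[(b)] If $\Lambda(u)$ and $\Lambda(v)$ intersect, then one of $u,v$ is an ancestor of the other, and the loop of the ancestor contains the other loop. In particular, $u\in\Lambda(v)$ implies $\Lambda(u)\subseteq\Lambda(v)$.
\item[(c)] An agent can decide whether it holds all records of $\Lambda(v)$, and if so it can compute $\Lambda(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Agent $v$ reaches its descendants along tree links. So $\Lambda(v)$ is the strong component of $v$ in the subgraph induced by its descendants, and (a) follows from the white-path theorem. For (b), two subtrees that intersect are nested. The union of the two loops is strongly connected and lies in the larger subtree, so it lies in the loop of that subtree's root. For (c), search backward from $v$ through in-neighbors whose addresses extend the address of $v$. The search visits only members of $\Lambda(v)$. It either meets a missing record or finds all of $\Lambda(v)$.
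\end{proof}

\begin{lemma}\label{lem:merge}
Suppose that before phase $s$ every legitimate agent knows which of itself and its legitimate in-neighbors are $s$-light, and every $s$-light agent knows its $s$-block and the records of that block. Then the same holds for $2s$ after the phase, and each agent broadcasts at most four times in the phase.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:loops}(b), the $s$-blocks partition the light agents. By Lemma~\ref{lem:loops}(a), they are the strong components of the subgraph induced by the light agents. The links between blocks therefore form no cycle, and neither do the waiting conditions of the sweep. The sweep consists of at most $2N$ broadcasts, and at least one is made in each round until all are done.

Every second broadcast contains the records of its own block and all records received from the second broadcasts of preceding blocks. Thus, after the sweep, $v$ holds the record of $u$ whenever some path from $u$ to $v$ has only light agents before $v$.

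Let $B=\Lambda(b)$ be a $2s$-block with $|B|>s$. Then $b$ is heavy. The loop of each heavy member of $B$ lies in $B$ and has more than $|B|/2$ members. Any two such loops intersect, so by Lemma~\ref{lem:loops}(b) all heavy members lie on one root path. Let $a$ be the deepest of them.

Each light member of $B$ has a path to $b$ within $B$, and the sweep delivers its record to the first heavy agent on that path. The descent then passes everything held by the heavy members down to $a$. So $a$ holds all records of $B$, and by Lemma~\ref{lem:loops}(c) it can compute the loops of all members of $B$. It is the only heavy member of $\Lambda(a)$, so it announces $B$. No other member of $B$ announces, because the loop of every other heavy member contains $a$. The announcement reaches all of $B$, since $B$ is strongly connected.

Every announcer lies in a $2s$-block of size greater than $s$, so these blocks are exactly the announced loops. The remaining $2s$-blocks are already $s$-blocks. An agent is thus $2s$-light exactly when it was $s$-light or it broadcast an announcement, and its out-neighbors can tell which is the case. The three steps cost it at most $2+1+1$ broadcasts.
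\end{proof}

\subsection{Networks with Hidden Exits}

Fix an integer $k\ge1$ and put $Q=(3k+3)^{k+1}$ and $A=Q^2$. We build \emph{gadgets} of levels $0,\dots,k+1$ from two kinds of agents, \emph{core agents} and \emph{relays}. Let $n_j$ be the number of agents in a gadget of level $j$, and put $w_j=An_j^2$.

A gadget of level $0$ is a pair of core agents linked in both directions. A gadget $C$ of level $j+1$ is built as follows.
\begin{enumerate}
\item Take a new core agent $h$, the \emph{head} of $C$, and $k+1$ layers of disjoint gadgets of level $j$, the \emph{parts} of $C$. Each part has one \emph{owner}. Layer $1$ consists of $w_j$ parts owned by $h$. For $d\le k$, each core agent in layer $d$ owns $w_j$ parts of layer $d+1$.
\item Add a link from $h$ to every core agent of every part.
\item For each part $P$ with owner $y$ and each core agent $x$ of $P$, add a new relay $r_{P,x}$ with links
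\[
x\to r_{P,x}\to y.
\]
We call these the relays of $P$. They belong to $C$ but not to $P$.
\end{enumerate}
Let $G$ be the gadget of level $k+1$. For every gadget $P\neq G$ occurring in it, choose an \emph{exit} $X_P$ uniformly among the core agents of $P$, independently of all other exits. The legitimate agents are the core agents and the relays $r_{P,X_P}$. All other relays are malicious and stay silent.

The graph is public, and we tell each agent at the start which of its in-neighbors are legitimate. Observations are perfect and add nothing to this. Thus the owner of $P$ knows $X_P$, but the members of $P$ do not.

\begin{lemma}\label{lem:size}
Assumption~\ref{as:graph} holds for every choice of exits, and $8(k+1)n_{k+1}\le e^A$.
\end{lemma}
\begin{proof}
By induction on the level, the legitimate agents of each part are strongly connected. The head reaches each part, and each part reaches its owner through its legitimate relay. So the legitimate agents of each gadget are strongly connected. Every relay has a core out-neighbor.

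Layer $d$ has at most $w_j(w_jn_j)^{d-1}$ parts, and a part together with its relays has at most $2n_j$ agents. Hence $n_{j+1}\le5(An_j^3)^{k+1}$, which gives $An_{j+1}\le(An_j)^{3k+3}$. Since $n_0=2$, we get $n_{k+1}\le(2A)^Q$. Finally, $Q\ge36$, so
\[
\ln\big(8(k+1)n_{k+1}\big)\le Q+Q\ln(2Q^2)\le Q^2=A. \qedhere
\]
\end{proof}

An agent may own parts at several levels. Below, ownership always refers to the gadget $C$ under discussion. The \emph{route} of an owner $y$ in layer $d$ is the sequence of parts $P_d,\dots,P_1$ in which $P_d$ contains $y$ and $P_{i-1}$ contains the owner of $P_i$. The head has the empty route.

\begin{definition}[Sealed Parts and Owners]
A part of $C$ is \emph{sealed} if it contains no exit $X_{C'}$ of a gadget $C'\supseteq C$. An owner is \emph{sealed} if all parts on its route are sealed.
\end{definition}

At most $k$ parts of $C$ are not sealed. If $P$ is sealed, then $X_P\to r_{P,X_P}$ is the only link of $G_\LL$ that leaves $P$.

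\subsection{What Silence Can Reveal}

Fix a deterministic protocol with budget $k$. We follow messages along causal chains, as in~\cite{lamport}.

\begin{definition}[Carrying]
A broadcast by $v$ \emph{carries} an agent $y$ if $v=y$ or if $v$ received, in an earlier round, a broadcast that carries $y$. It is \emph{$P$-complete} if it carries every core agent of the gadget $P$. For an owner $y$ in $C$, let $\tau_C(y)$ be the first round in which the head of $C$ makes a broadcast that carries $y$, with $\tau_C(y)=\infty$ if there is none.
\end{definition}

If a broadcast carries $y$, so do all later broadcasts of the same agent. A broadcast that does not carry $y$ may still depend on what $y$ knows, because other agents may have fallen silent after hearing from $y$. The next lemma shows that this dependence takes only a bounded number of forms, however long the protocol runs.

\begin{lemma}\label{lem:silence}
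Let $y$ be an owner in a gadget $C$ of level $j+1$. Let $Z$ be the vector of exits of the parts owned by $y$. Fix all other exits, and suppose that $y$ is sealed. There is a family of at most $(k+1)^{2kn_j}$ \emph{reference executions}, not depending on $Z$, such that the following hold for every $Z$, with $\tau=\tau_C(y)$.
\begin{enumerate}
\item[(a)] No broadcast made in a part owned by $y$ in a round $t\le\tau$ carries $y$.
\item[(b)] In one of the reference executions, the agents of these parts make the same broadcasts in all rounds $t\le\tau$ as in the real execution, carrying the same agents. If $\tau=\infty$, they also hold the same opinions at all times.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R$ consist of the head $h$ of $C$, the legitimate agents in the parts on the route of $y$, and the legitimate relays of those parts. This set contains $y$ and does not depend on $Z$. Its size is at most $k(n_j+1)+1\le2kn_j$. Since $y$ is sealed, only $h$ has links of $G_\LL$ that leave $R$.

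Take any $\kappa\in\{0,\dots,k\}^R$ with $\kappa_y=0$. Its reference execution is obtained by deleting the relays of the parts owned by $y$, and by silencing each $v\in R$ once it has made $\kappa_v$ broadcasts. Otherwise the legitimate agents follow the protocol, which we extend arbitrarily to histories on which it is undefined. The vector $Z$ affects only the types of the deleted relays and the initial knowledge of $y$. Since $y$ is silent, the broadcasts and opinions of all other remaining agents do not depend on $Z$.

Now fix $Z$ and consider the real execution. Call a legitimate agent \emph{reached} in round $t$ if it is $y$ or has received a broadcast carrying $y$ before round $t$. A broadcast carries $y$ exactly when its sender is reached. For $t\le\tau$, every reached agent lies in $R$, because $h$ has made no broadcast carrying $y$ before round $t$. This proves (a).

Let $\kappa_v$ be the number of real broadcasts of $v\in R$ that do not carry $y$. We claim that in each round $t\le\tau$, the broadcasts of this reference execution are exactly the real broadcasts that do not carry $y$, leaving aside the deleted relays. We use induction on $t$.

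An agent $v$ that is not reached has no deleted in-neighbor and has received only broadcasts that do not carry $y$. By induction it has the same history in both executions, and so it takes the same decision. If $v\in R$ and it broadcasts, then this is one of its first $\kappa_v$ broadcasts and is not suppressed. An agent $v$ that is reached lies in $R$ and has already made all its $\kappa_v$ broadcasts that do not carry $y$. By induction it has made them in the reference execution too, and it is now silent there. This proves the claim.

A causal chain that ends with a broadcast not carrying $y$ consists only of such broadcasts. It cannot pass through a deleted relay, whose only out-neighbor is $y$. So the broadcasts in (b) carry the same agents in both executions. If $\tau=\infty$, the agents in (b) are never reached, and their histories agree forever.
\end{proof}

An owner has far more parts than the logarithm of the number of reference executions. Therefore no reference execution is likely to fit all of its hidden exits.

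\begin{lemma}\label{lem:typical}
With probability at least $3/4$ over the exits, the following hold for every gadget $C$ of positive level and every sealed owner $y$ in $C$.
\begin{enumerate}
\item[(a)] If $\tau_C(y)=\infty$, then some legitimate agent fails to learn one of its out-neighbors.
\item[(b)] If $\tau_C(y)<\infty$, then $y$ owns a sealed part $P$ with this property: if $X_P$ makes a $P$-complete broadcast by round $\tau_C(y)$, then so does every core agent of $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $C$ and $y$, condition on the exits other than $Z$, and suppose that $y$ is sealed. Write $n=n_j$ and $w=w_j$, where $j+1$ is the level of $C$. Fix one reference execution. We define two bad events for it.

The first is that, for every part $P$ owned by $y$, every core agent $x$ of $P$ has a reference opinion about $r_{P,x}$ that is eventually correct. These opinions do not depend on $Z$, so they are all correct for at most one value of $Z$. Each part has at least two core agents, so this event has probability at most $2^{-w}$.

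For the second, take each part $P$ owned by $y$ and pick a core agent $x_P$ of $P$ whose first $P$-complete broadcast in the reference execution comes last. An agent that makes none is assigned time $\infty$, and ties are broken by identifier. The bad event is that $X_P\ne x_P$ for all sealed parts $P$ owned by $y$. There are at least $w-k$ such parts, and which parts are sealed does not depend on $Z$. So this event has probability at most $e^{-(w-k)/n}$.

We have $n\ge2$, $w=An^2$ and $A\ge6k^2$. The probability that some reference execution has a bad event is therefore at most
\[
2(k+1)^{2kn}e^{-(w-k)/n}\le2\exp\big(2k^2n+k-An\big)\le2e^{-An/2}\le2e^{-A}.
\]

Suppose that no bad event occurs, and take the reference execution given by Lemma~\ref{lem:silence}(b). If $\tau_C(y)=\infty$, the real opinions in the parts owned by $y$ equal the reference opinions, which gives (a). If $\tau_C(y)<\infty$, take a sealed part $P$ with $X_P=x_P$. The $P$-complete broadcasts in $P$ up to round $\tau_C(y)$ are the same in both executions, so the choice of $x_P$ gives (b).

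Each agent lies in at most one gadget of each level, so there are at most $(k+1)n_{k+1}$ pairs $(C,y)$. A union bound and Lemma~\ref{lem:size} complete the proof.
\end{proof}

The head cannot afford a new broadcast for each layer, much as in round lower bounds for pointer chasing~\cite{nw}. Hence, in some part, all core agents must speak before any message from their owner can reach them.

\begin{lemma}\label{lem:blind}
Suppose that the event of Lemma~\ref{lem:typical} holds and that every legitimate agent learns its out-neighbors. Then every gadget $C$ of positive level has a part $P$ in which every core agent makes a $P$-complete broadcast that does not carry the owner of $P$.
\end{lemma}
\begin{proof}
Suppose that $C$ has no such part. By Lemma~\ref{lem:typical}(a), $\tau_C(y)$ is finite for every sealed owner $y$. Let $y_0$ be the head, which is sealed. For $d=1,\dots,k$, we find a sealed owner $y_d$ in layer $d$ with $\tau_C(y_d)>\tau_C(y_{d-1})$.

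Put $\tau=\tau_C(y_{d-1})$, and let $P$ be the sealed part owned by $y_{d-1}$ that Lemma~\ref{lem:typical}(b) provides. If $X_P$ made a $P$-complete broadcast by round $\tau$, then all core agents of $P$ would do so. By Lemma~\ref{lem:silence}(a), none of these broadcasts would carry $y_{d-1}$, contrary to our supposition.

So the last broadcast of $X_P$ up to round $\tau$ fails to carry some core agent $y_d$ of $P$, and the earlier ones fail to carry it too. If $X_P$ has made no broadcast by then, let $y_d$ be any core agent of $P$. In both cases $y_d$ is a sealed owner in layer $d$. Since $P$ is sealed, every causal chain from $y_d$ to the head includes a broadcast of $X_P$ that carries $y_d$. That broadcast comes after round $\tau$, so $\tau_C(y_d)>\tau$.

The head thus broadcasts in the $k+1$ rounds $\tau_C(y_0)<\dots<\tau_C(y_k)$, which exceeds its budget.
\end{proof}

\subsection{Main Results}\label{sec:main}

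Our first theorem shows that the second term of \eqref{eq:source} cannot be reduced to a constant, even when the in-neighbors are classified for free.

\begin{theorem}[No constant budget suffices]\label{thm:lower}
Let $k\ge1$ and $\ln N\ge(3k+3)^{2k+2}$. There are a directed graph on $N$ agents and a random set $\LL$, always satisfying Assumption~\ref{as:graph}, with the following property. Under any protocol with budget $k$, the probability that all legitimate agents learn their out-neighbors is at most $1/4$. This holds even if the observations are perfect, the malicious agents are silent, and the legitimate agents know the graph, know the types of their in-neighbors and share random bits.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:size}, the gadget $G$ has at most $N$ agents. We reach exactly $N$ by adding silent malicious agents whose only link leads to the head of $G$. They affect none of the arguments above. By conditioning on the random bits, it suffices to treat a deterministic protocol.

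Suppose that the event of Lemma~\ref{lem:typical} holds and that all legitimate agents learn their out-neighbors. Applying Lemma~\ref{lem:blind} repeatedly gives nested gadgets
\[
G=C_{k+1}\supset C_k\supset\dots\supset C_0.
\]
Let $z_j$ be the owner of $C_j$ in $C_{j+1}$, and let $x$ be a core agent of $C_0$. For each $j=0,\dots,k$, there is a round $t_j$ in which $x$ makes a $C_j$-complete broadcast that does not carry $z_j$. For $j<k$, the broadcast in round $t_{j+1}$ does carry $z_j$, since $z_j$ is a core agent of $C_{j+1}$. Hence $t_0<t_1<\dots<t_k$, and $x$ exceeds its budget. The protocol therefore fails on the event of Lemma~\ref{lem:typical}, which has probability at least $3/4$.
\end{proof}

\begin{remark}
The same order of growth is forced if agents may address each link separately and the budget limits the messages per link. Split each core agent $v$ into two legitimate agents $v'\to v''$, attaching the incoming links to $v'$ and the outgoing links to $v''$. A protocol with $k$ messages per link on the new graph yields a protocol with budget $k$ on the old one. Agent $v$ runs $v'$ and broadcasts what $v'$ sends. Agent $v$ and its out-neighbors each run a copy of $v''$ with the shared random bits. Relays already have a single outgoing link.
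\end{remark}

The lower bound is caused by the direction of the links.

\begin{proposition}[Two-way links]
If the observations are perfect and $G_\LL$ is connected with all its links two-way, then budget $3$ suffices for all legitimate agents to learn all agents with certainty.
\end{proposition}
\begin{proof}
Run the search stage without probing, since each message reveals the type of its sender. Then let the agents broadcast all identifiers of legitimate agents that they know, first in decreasing and then in increasing order of address length. Tree links work in both directions, so the first pass brings $\LL$ to the root. The second pass brings it to every legitimate agent.
\end{proof}

With one-way links, a logarithmic number of broadcasts after probing is always enough.

\begin{theorem}[A logarithmic budget suffices]\label{thm:upper}
Let $G_\LL$ be strongly connected, let Assumption~\ref{as:obs} hold, and let $0<\delta<1$. The protocol of Section~\ref{sec:protocol} has budget
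\[
m+4\lceil\log_2N\rceil+2,\qquad m=\Big\lceil\frac{\ln(N^2/\delta)}{2\eps^2}\Big\rceil,
\]
and ends after $m+O(N!)$ rounds. With probability at least $1-\delta$, every legitimate agent then holds the correct opinion about every agent. With perfect observations, $m=1$ gives this with probability one.
\end{theorem}
\begin{proof}
By Hoeffding's inequality, the sum used in probing has the wrong sign on a given link with probability at most $e^{-2m\eps^2}\le\delta/N^2$. A malicious agent that skips a round is rejected in any case. So with probability at least $1-\delta$, exactly the legitimate in-neighbors are accepted. With perfect observations, one round ensures this.

On this event the malicious agents have no further influence. The hypothesis of Lemma~\ref{lem:merge} holds for $s=1$, and after the last phase it holds for some $s\ge N$. The only block is then the loop of the root, which is $\LL$ by Lemma~\ref{lem:loops}(a). After probing, an agent broadcasts once in the search, at most once before the first phase, and at most four times per phase. The search has fewer than $e\cdot N!$ rounds and merging has $O(N\log N)$.
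\end{proof}

The protocol does not need malicious agents to be observed, because it identifies them as the complement of $\LL$. For noisy observations, a standard testing argument shows that its budget has the right order. The argument extends the bounds of~\cite{crowd} to protocols that share information, on a graph where sharing does not help.

\begin{theorem}[The cost of noise]\label{thm:noise}
For $0<\eps\le1/4$ and $0<\delta\le1/2$,
\[
k^*(N,\eps,\delta)\ge\frac1{6\eps^2}\ln\frac{N-1}{8\delta}.
\]
\end{theorem}
\begin{proof}
Take a star with two-way links and a legitimate center. Make each leaf legitimate independently with probability $1/2$, so that Assumption~\ref{as:graph} always holds. Given the types, let the observations be independent bits of mean $1/2\pm\eps$. Malicious leaves run the protocol exactly as legitimate leaves would.

Under budget $k$, we may draw $k$ observations of each leaf in advance and reveal one at each of its broadcasts. The opinions of the center are then functions of these bits and of randomness independent of the types. Given the bits, the types are independent. So the center learns all leaves with probability at most $(1-p)^{N-1}$, where $p$ is the least error probability in guessing one type from its $k$ bits. Let $\pi_+$ and $\pi_-$ be the two laws of these bits. The Cauchy--Schwarz inequality gives
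\[
p=\frac12\sum_u\min\{\pi_+(u),\pi_-(u)\}\ge\frac14\Big(\sum_u\sqrt{\pi_+(u)\pi_-(u)}\Big)^2=\frac14(1-4\eps^2)^k\ge\frac14e^{-6k\eps^2}.
\]
Success with probability $1-\delta$ requires $(N-1)p\le-\ln(1-\delta)\le2\delta$, and the bound follows.
\end{proof}

\begin{corollary}[The budget needed to learn trust]
Let $0<\delta\le1/2$ and let $N$ exceed an absolute constant. For $0<\eps\le1/4$,
\[
k^*(N,\eps,\delta)=\Theta\big(\eps^{-2}\log(N/\delta)\big).
\]
For perfect observations,
\[
\Omega\Big(\frac{\log\log N}{\log\log\log N}\Big)\le k^*(N,1/2,\delta)\le4\lceil\log_2N\rceil+3.
\]
All implied constants are absolute.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives both upper bounds, and Theorem~\ref{thm:noise} gives the first lower bound. For the second, apply Theorem~\ref{thm:lower} with $k=\lfloor\ln\ln N/(3\ln\ln\ln N)\rfloor$, which satisfies $(2k+2)\ln(3k+3)\le\ln\ln N$ for large $N$.
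\end{proof}

\section{Conclusion}

We have bounded the number of broadcasts that agents need in order to learn trust over a synchronous directed network. For bias at most $1/4$ and failure probability at most $1/2$, the worst-case answer has the order of the statistical cost alone, and the dependence on diameter and degree in \eqref{eq:source} can be removed. With perfect observations, one-way links still impose a cost that grows with the network, because an agent cannot tell whether any legitimate agent outside its group is listening. Two questions remain open. The first is where the optimal budget for perfect observations lies between our two bounds. The second is whether a logarithmic budget can be combined with a polynomial number of rounds.

\end{document}
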